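# Worst-Case Convergence Exponents of the Proximal Iteratively Reweighted Algorithm for $\ell_{1/2}$ and Logarithmic Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how far the convergence rate of the Proximal Iteratively REweighted (PIRE) algorithm can be improved on least squares with the $\ell_{1/2}$ or the logarithm penalty, for a fixed smoothing parameter. In $n$ variables, the worst-case Kurdyka–Łojasiewicz exponent of these two problems is $1-2^{-\Theta(n)}$, while it is $1/2$ for $\ell_1$, SCAD and MCP. The known $O(1/k)$ bound on the smallest squared step improves to $k^{-2-2^{-\Theta(n)}}$ and no further, and the worst-case distance to the limit is $k^{-2^{-\Theta(n)}}$. For suitable data and an admissible step size, such slow convergence occurs from zero, from the $\ell_1$ solution, or from an open set of starting points. For the logarithm, it occurs even with nearly orthogonal designs. The limits in our examples are not local minimizers. The $\ell_{1/2}$ construction rests on Heron's formula and does not cover other $\ell_p$ penalties.

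## 1 Introduction

We study the sparse regression problem

$$\min_{x\in\mathbb R^n}F(x)=\lambda\sum_{i=1}^n\varphi(|x_i|)+h(x),\qquad h(x)=\tfrac12\|Ax-b\|^2,\tag{1}$$

with one of the following penalties:

- **P1** $\varphi(t)=(t+\epsilon)^{1/2}$.
- **P2** $\varphi(t)=\log(1+t/\epsilon)$.

The parameters $\lambda>0$ and $\epsilon>0$ are fixed, and an *instance* is a pair $(A,b)$. We write $Q=A^TA$ and $L=\|Q\|_2$.

Lu, Wei, Lin and Yan (2014) proposed PIRE for a class of problems containing (1). Their timing experiments use **P1**, started from the $\ell_1$ solution. For a proximal parameter $\mu>L/2$, they proved that

$$\min_{j\le k}\|x^{j+1}-x^j\|^2=O(1/k).\tag{2}$$

Their proof uses only concavity of the penalty and smoothness of the loss. Problem (1) is a convex quadratic plus copies of one elementary function, so one may hope for a much better rate, or at least for a dimension-free power law for $\|x^k-x^*\|$. We show that no such law exists.

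### Related Works

The function $F$ has *Kurdyka–Łojasiewicz (KL) exponent* $\theta$ at $\bar x$ if, for some $c>0$,

$$\operatorname{dist}(0,\partial F(x))\ge c\,(F(x)-F(\bar x))^\theta$$

for all $x$ near $\bar x$ with $F(x)>F(\bar x)$. This exponent governs the rates of descent methods (Attouch and Bolte 2009). The KL property gives convergence of reweighted algorithms (Ochs et al. 2015; Sun, Jiang and Cheng 2017). Wang, Zeng and Wang (2020) derive rates for $\ell_p$ regularization in terms of an unspecified $\theta$.

For least squares with $\ell_1$, SCAD or MCP, one may take $\theta=1/2$ at every stationary point (Li and Pong 2018). For $\ell_p$, Hu et al. (2017) note that the exponent is unknown. They show that the Hessian on the support is positive definite at local minimizers, which gives $\theta=1/2$ there; see also Li, Meng and Yang (2023). PIRE, however, only guarantees stationarity. We know of no published lower bound for (1) that grows with the dimension.

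Bai et al. (2024) prove that *damped* reweighting avoids strict saddles from almost every starting point. They use damping because soft thresholding is not injective. Our open set of slow starting points exploits this same fact.

For general polynomials, exponentially bad exponents come from chains of repeated squaring (see Kollár 1999), and we borrow that idea. The difficulty in (1) is that the variables interact only through a convex quadratic. With $O(n^2)$ parameters we must cancel exponentially many Taylor coefficients, and we do so by exact identities.

### Contributions

Call a sequence **$M$-slow** if it converges to a point $x^*$ and, as $k\to\infty$,

$$\|x^k-x^*\|\asymp k^{-\frac1{M-2}},\qquad F(x^k)-F(x^*)\asymp k^{-1-\frac2{M-2}},\qquad\|x^{k+1}-x^k\|^2\asymp k^{-2-\frac2{M-2}}.\tag{3}$$

Constants in all rates may depend on the instance and the starting point. Let $M=3\cdot2^m$ with $m\ge1$. For both penalties we prove the following.

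1. Some instance with $2m+2$ variables has no KL exponent below $1-1/M$ (Theorem 1).
2. On some instance with at most $4m+4$ variables, and with $\mu$ slightly below $L$, PIRE is $M$-slow from zero and from an open set. Another such instance makes it $M$-slow from the $\ell_1$ solution (Theorem 2).
3. Every instance has KL exponent $1-1/N$ with $N\le9^n$, and PIRE obeys the corresponding upper bounds (Theorem 4).

For **P2** with $\epsilon<1$, slow convergence from the $\ell_1$ solution also occurs with $Q$ arbitrarily close to $\lambda I$ and any prescribed $\mu>\lambda/2$ (Theorem 3).

## 2 Iteratively Reweighted Algorithms near a Valley

Products, quotients and scalar functions of vectors act coordinatewise. Let $w^k=\varphi'(|x^k|)$. We consider three methods.

- **PIRE** minimizes $\lambda\langle w^k,|x|\rangle+\langle\nabla h(x^k),x\rangle+\frac\mu2\|x-x^k\|^2$, where $\mu>L/2$. Parallel splitting with a common $\mu$ gives the same sequence.
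- **PIRE-AU** makes this update block by block, using the latest gradient and parameters $\mu_j>L_j/2$. Here $L_j=\|Q_{jj}\|_2$.
- **IRL1** minimizes $\lambda\langle w^k,|x|\rangle+h(x)$ (cf. Candès, Wakin and Boyd 2008).

Parameters satisfying these inequalities are *admissible*.

Suppose that $Q\succ0$ and that $x^*>0$ is stationary. Near $x^*$, the optimality conditions of the subproblems show that each method has the form

$$x^{k+1}=x^k-B^{-1}\nabla F(x^k).\tag{4}$$

For PIRE $B=\mu I$, and for IRL1 $B=Q$. For PIRE-AU, $B$ is $\operatorname{Diag}(\mu_jI)$ plus the strictly lower block triangle of $Q$. With $H=\nabla^2F(x^*)$, all three satisfy

$$B+B^T\succ Q\succ H.\tag{5}$$

We will also need $B-H$ to be invertible. This always holds for IRL1. For the other two methods, $B-H$ is block triangular with diagonal blocks $\mu_jI-H_{jj}$, so $\mu_j\ge L_j$ suffices.

**Definition.** An analytic function $E$ has a *valley of order* $M\ge3$ at $x^*$ if:

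- **V1** Its Hessian at $x^*$ has a one-dimensional kernel.
- **V2** There are $\kappa>0$ and an analytic curve $\gamma$, with $\gamma(0)=x^*$ and $\gamma'(0)\neq0$, such that
$$E(\gamma(t))=E(x^*)+\kappa t^M+O(t^{M+1}),\qquad\|\nabla E(\gamma(t))\|^2=O(t^{M+1}).$$

A vector $p$ is *flat* if $\langle p,\gamma(t)-x^*\rangle^2=O(t^{M+1})$.

The tangent $\gamma'(0)$ spans the kernel, and flat vectors are orthogonal to it. Adding a multiple of $\langle p,x-x^*\rangle^2$ with $p$ flat preserves **V2**. We call a zero of a map *regular* if the Jacobian there is invertible.

**Lemma 1.** *Let $F_s$ be instances with $Q(s)\succ0$ and a valley of order $M$ at $x^*(s)>0$. Let the data and $x^*(s)$ be analytic in a parameter $s$ near $s_0$. Fix one of the methods, with admissible parameters and $B-H$ invertible at $s_0$.*

1. *On $F_{s_0}$, the method is $M$-slow from some starting points.*
2. *Let $x^0(s)$ be analytic, and let $s_0$ be a regular zero of $x^0(s)-x^*(s)$. Then there are $s$ arbitrarily close to $s_0$ for which the method on $F_s$ is $M$-slow from $x^0(s)$.*

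**Proof.** Let $v=\gamma'(0)/\|\gamma'(0)\|$ at $s_0$. Put $e=x-x^*(s)$ and $t=v^Te$. All $o(\cdot)$ terms refer to $(e,s)\to(0,s_0)$.

*The reduced function.* Since $H$ is invertible on $v^\perp$, the implicit function theorem gives an analytic $e_0(t,s)$, with $v^Te_0=t$, at which $\nabla F_s$ is parallel to $v$. Let $r(t,s)=F_s(x^*+e_0)-F_s(x^*)$. For every small $e$ with $v^Te=t$, Taylor expansion at $e_0$ gives $\|e-e_0\|=O(\|\nabla F_s(x)\|)$ and

$$F_s(x)-F_s(x^*)=r+O(\|\nabla F_s(x)\|^2),\qquad v^T\nabla F_s(x)=\partial_tr+o(\|\nabla F_s(x)\|).\tag{6}$$

The second estimate uses $v^TH=0$. Applying the first estimate along each valley shows that $r=t^M\rho(t,s)$, where $\rho$ is analytic and $\rho(0,s_0)>0$.

*The spectrum.* The Jacobian $I-B^{-1}H$ of (4) is invertible. Suppose it has an eigenvalue $\zeta\ne1$ of modulus one, with eigenvector $y$. Then $Hy=(1-\zeta)By$. Since $2\operatorname{Re}(1-\zeta)^{-1}=1$, this gives $\bar y^T(B+B^T)y=\bar y^THy$, contradicting (5). The eigenvalue $1$ is algebraically simple, because $Hy=Bv$ would imply $v^TBv=0$.

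*The slow orbit.* By the center manifold theorem (Shub 1987, Theorem III.7), a fixed point of a smooth local diffeomorphism lies on a locally invariant $C^1$ manifold tangent to the generalized eigenspace of the eigenvalues of modulus one. Apply it to (4) in the variables $(e,s)$, with $s$ unchanged by the iteration. We obtain an invariant graph $e=\Gamma(t,s)$, with $\Gamma=0$, $\partial_t\Gamma=v$ and $\partial_s\Gamma=0$ at $(0,s_0)$.

If $\Gamma(t,s)$ is mapped to $\Gamma(t_+,s)$, then (4) gives

$$\nabla F_s(x)=(t-t_+)(Bv+o(1)).$$

By (6), $(t-t_+)(v^TBv+o(1))=\partial_tr$. Hence $t-t_+\asymp t^{M-1}$, uniformly for small $t>0$ and $s$ near $s_0$.

Thus $t_k$ decreases to zero, and the increments of $t_k^{2-M}$ lie between two positive constants. So $t_k\asymp k^{-1/(M-2)}$. Along the orbit,

$$\|e\|\asymp t,\qquad F_s(x)-F_s(x^*)\asymp t^M,\qquad\|\nabla F_s(x)\|\asymp t^{M-1}.\tag{7}$$

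This proves (3) and part 1. For part 2, the implicit function theorem solves $x^0(s)-x^*(s)=\Gamma(t,s)$ for $s$, for every small $t>0$. ∎

## 3 Valleys of Exponential Order

Up to a constant, every strictly convex quadratic equals $\frac12\|Ax-b\|^2$ with $A$ square and invertible. It therefore suffices to construct the quadratic. We work in normalized variables $\xi$ near the all-ones vector $\mathbf 1$.

### The $\ell_{1/2}$ Penalty

Two extra variables will double the order of a valley. The flat vector in the next lemma is needed only in Section 4.

**Lemma 2.** *Let $m\ge0$ and $a\in\{2,4\}$. There are weights $\omega_i>0$ and a strictly convex quadratic $q$ on $\mathbb R^{2m+2}$ such that*

$$E(\xi)=\sum_i2\omega_i\sqrt{\xi_i}+q(\xi)$$

*has a valley of order $3\cdot2^m$ at $\mathbf 1$. The last coordinate of $\gamma'(0)$ is positive, and some flat vector $\ell$ satisfies $\frac12<\ell_i/\omega_i^a<1$ for all $i$.*

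**Proof.** For $m=0$, let

$$\psi(t)=2\sqrt t-t+\tfrac14(t-1)^2=1+\tfrac18(t-1)^3+O((t-1)^4).$$

Take $\ell=(0.9,0.6)$, $E=\psi(\xi_1)+\psi(\xi_2)+\langle\ell,\xi-\mathbf 1\rangle^2$ and $\gamma(t)=(1-2t,1+3t)$. The Hessian is $2\ell\ell^T$, and **V2** holds with $\kappa=19/8$.

Now suppose that $E$ has $n$ variables and a valley of order $M$ as in the lemma. Introduce variables $y,z$ near $1$, put $\sigma=2\sqrt{\xi_n}$, and define

$$U=\sqrt y+\sqrt z-\sigma,\qquad V=2-\tfrac18(\sqrt y+\sqrt z+\sigma)\big(\sigma^2-(\sqrt z-\sqrt y)^2\big).$$

Heron's formula for the side lengths $\sqrt y,\sqrt z,\sigma$ gives the identity

$$UV=2\sqrt y+2\sqrt z-4\sqrt{\xi_n}+\tfrac18(y-z)^2+2\xi_n^2-\xi_n(y+z).\tag{8}$$

Define also the affine function

$$\Lambda=y+z-4\xi_n-\frac2{\omega_n}\partial_nq(\xi)=\Big(y+z-\sigma^2+\frac4\sigma\Big)-\frac2{\omega_n}\partial_nE(\xi).\tag{9}$$

All of $U,V,\Lambda$ vanish at $\mathbf 1$. For a small $\alpha>0$ and some $K\ge1$, set

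$$\tilde E=E+\alpha UV+K\Lambda^2.$$

By (8), $\tilde E$ is again a weighted sum of square roots plus a quadratic. The weights of $\xi_n,y,z$ are $\omega_n-2\alpha,\alpha,\alpha$.

*Convexity.* Use the affine coordinates $(\xi,\Lambda,y-z)$. The new quadratic is

$$q(\xi)+K\Lambda^2+\tfrac\alpha8(y-z)^2+\alpha q_1(\xi,\Lambda),$$

where the quadratic $q_1$ does not depend on $\alpha$ or $K$. For small $\alpha$, this is strictly convex for every $K\ge1$.

*Condition **V1**.* The Hessian form of $\tilde E$ at $\mathbf 1$ is

$$d\xi^TH\,d\xi+2\alpha\,dU\,dV+2K\,d\Lambda^2,$$

where $H=\nabla^2E(\mathbf 1)$ and

$$dU=\tfrac12(dy+dz)-d\xi_n,\qquad dV=-\tfrac14(dy+dz)-\tfrac52d\xi_n.$$

The direction $(0,-1,1)$ lies in its kernel. Since $\gamma_n'(0)\ne0$, the quantities $dU$, $dV$ and $d\xi$ modulo $\ker H$ are coordinates on the quotient by this direction. For $K=0$ the form is nondegenerate on that quotient. Its determinant is a polynomial in $K$, so we can choose $K\ge1$ for which it is nonzero.

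*Condition **V2**.* Let $\sigma(t)=2+t^2/6+O(t^4)$ solve $\sigma(\sigma^2-t^2)=8$, and put

$$\sqrt y=\tfrac12(\sigma-t),\qquad\sqrt z=\tfrac12(\sigma+t).$$

Substitution gives $U=V=0$ and $y+z-\sigma^2+4/\sigma=0$.

Put $\xi=\gamma(u(t))$, where $u(t)$ solves $\gamma_n(u)=\sigma(t)^2/4$. Then $u(t)=ct^2+O(t^4)$ with $c>0$. The resulting curve $(\xi,y,z)$ has tangent $(0,-1,1)$.

Along this curve, $UV$ and its gradient vanish, and (9) gives $\Lambda=O(\|\nabla E(\xi)\|)$. Therefore

$$\tilde E=E(\mathbf 1)+\kappa u^M+O(u^{M+1}),\qquad\|\nabla\tilde E\|^2=O(u^{M+1}).$$

This is **V2** with order $2M$.

*The flat vector.* Both $(\ell,0,0)$ and $\nabla\Lambda$ are flat for the new curve. Take $(\ell,0,0)+\frac34\alpha^a\nabla\Lambda$. The two new ratios equal $3/4$, and the old ones change by $O(\alpha)$. ∎

### The Logarithm Penalty

Here the construction is explicit. Let $\xi=(y_0,z_0,\dots,y_m,z_m)$ and $\psi(t)=\log t-(t-1)+\frac12(t-1)^2$. Define

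$$\Lambda_0=3(y_0-1)+2(z_0-1),\qquad\Lambda_j=y_j+z_j-2+\eta(y_{j-1}-1)\quad(1\le j\le m),$$

$$E=\psi(y_0)+\psi(z_0)+\sum_{j=1}^m\Big[\log(y_jz_j)-y_jz_j+1+\tfrac12\Lambda_j^2\Big]+\frac K2\sum_{j=0}^m\Lambda_j^2.\tag{10}$$

**Lemma 3.** *Let $m\ge1$, $0<\eta\le1/4$ and $K>0$. Then $E-\sum_i\log\xi_i$ is a strictly convex quadratic, and $E$ has a valley of order $3\cdot2^m$ at $\mathbf 1$. The vector $\ell=\sum_j\nabla\Lambda_j$ is positive and flat, and $\ell^TH^\dagger\ell>0$, where $H^\dagger$ is the pseudoinverse of $H=\nabla^2E(\mathbf 1)$.*

**Proof.** The Hessian form is

$$K\,d\Lambda_0^2+\sum_{j=1}^m\big[(1+K)\,d\Lambda_j^2-(dy_j+dz_j)^2\big].\tag{11}$$

The $2m+1$ linear forms in (11) are independent. This gives **V1** and $\ell^TH^\dagger\ell=1/K+m/(1+K)$. Moreover, (11) is at least

$$2\eta\sum_{j\ge1}(dy_j+dz_j)\,dy_{j-1}\ge-3\eta\|d\xi\|^2.$$

The quadratic part of $E$ has Hessian $I+H$, which is therefore positive definite.

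Define a curve by $y_m=1+t$ and

$$z_j=\frac1{y_j},\quad y_{j-1}=1-\frac{(y_j-1)^2}{\eta y_j}\quad(j=m,\dots,1),\qquad z_0=1-\tfrac32(y_0-1).$$

All $\Lambda_j$ vanish on it, so the positive vector $\ell$ is flat. Each bracket in (10) vanishes there together with its gradient. Finally, $1-y_0=ct^{2^m}(1+O(t))$ with $c>0$, and along the curve

$$E=\tfrac{19}{24}(1-y_0)^3+O((1-y_0)^4),\qquad\|\nabla E\|^2=O((1-y_0)^4).$$

This proves **V2**. ∎

### The Lower Bound

**Theorem 1.** *Fix **P1** or **P2**, let $m\ge1$, and put $M=3\cdot2^m$. For **P1**, the value $\epsilon=0$ is also allowed. There is an instance with $n=2m+2$ and $A$ invertible such that:*

1. *At some stationary point, $F$ has no KL exponent below $1-1/M$.*
2. *PIRE with any $\mu\ge L$, PIRE-AU with any partition and any $\mu_j\ge L_j$, and IRL1 are each $M$-slow from some starting points.*

**Proof.** For **P1**, substitute $x_i+\epsilon=(R\omega_i)^2\xi_i$ in $\frac12\lambda RE$, with $E$ from Lemma 2. For **P2**, substitute $x_i+\epsilon=R\xi_i$ in $\lambda E$, with $E$ from Lemma 3. Up to a constant, each function agrees on the positive orthant with an instance of (1). For large $R$, its valley lies at a point $x^*>0$. Lemma 1 gives part 2, and (7) gives part 1. ∎

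## 4 Slow Convergence from Standard Initializations

Theorem 1 chooses the starting point. We now prescribe it to be either zero or the *$\ell_1$ solution*, that is, the minimizer of $\lambda\|x\|_1+h(x)$.

**Theorem 2.** *Fix **P1** or **P2**, one of these two initializations, $m\ge1$ and $0<\delta<1$. There are an instance with $n\le4m+4$ and a parameter $\mu$ with $\mu<L<(1+\delta)\mu$ for which PIRE is $3\cdot2^m$-slow. In the case of the zero initialization, PIRE is also $3\cdot2^m$-slow from every point of a nonempty open set.*

**Proof.** Let $\chi(x)=x$ for the zero initialization, and $\chi(x)=\mathbf 1-\varphi'(x)$ for the $\ell_1$ initialization.

We first build an analytic family of instances with $Q(s)\succ0$, valleys of order $3\cdot2^m$ at $x^*(s)>0$, and flat vectors $p(s)$. With $g=\chi(x^*)$, the family will satisfy

$$s_0\text{ is a regular zero of }p-g,\qquad g>0\ \text{ and }\ p^TH^\dagger p\ne0\ \text{ at }s_0.\tag{12}$$

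The last condition is invariant under linear changes of variables. We then add a rank-one term that sends the first iterate to the valley.

*Step 1: the family for **P2**.* In Lemma 3, substitute $x_i+\epsilon=s_i\xi_i$ and multiply by $\lambda$. The vector $p=R\ell/s$ is flat. For large $R$, each equation

$$R\ell_i/s_i=\chi(s_i-\epsilon)$$

has a solution $s_i>\epsilon$. The two sides have derivatives of opposite signs, so the zero is regular. Together with Lemma 3, this gives (12).

*Step 2: the family for **P1**.* Use Lemma 2 with $a=4$ for the zero initialization and $a=2$ for the $\ell_1$ initialization. Split each variable into two copies. For $\tau_i\in(0,1)$, put $\xi=\tau\xi'+(\mathbf 1-\tau)\xi''$ and $D=\xi'-\xi''$, and define

$$E_\tau=\sum_i2\omega_i\Big(\tau_i\sqrt{\xi_i'}+(1-\tau_i)\sqrt{\xi_i''}\Big)+q(\xi)+K\|D\|^2.$$

The quadratic part is strictly convex. The terms linear in $D$ cancel, so

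$$E_\tau=E(\xi)+\sum_i(K+\beta_i)D_i^2,$$

where the $\beta_i$ are analytic functions independent of $K$. For large $K$, the valley therefore persists on $D=0$. For every vector $\nu$, the gradient of $\langle\ell,\xi\rangle+\langle\nu,D\rangle$ is flat.

Realize $\frac12\lambda RE_\tau$ as an instance through

$$x_i'+\epsilon=(R\tau_i\omega_i)^2\xi_i',\qquad x_i''+\epsilon=(R(1-\tau_i)\omega_i)^2\xi_i''.$$

Let $s=(\tau,\nu)$, and let $p$ be the gradient of $R^a(\langle\ell,\xi\rangle+\langle\nu,D\rangle)$ with respect to $(x',x'')$. The equation $p=g$ becomes

$$\tau_i\ell_i+\nu_i=(\tau_i\omega_i)^a+O(1/R),\qquad(1-\tau_i)\ell_i-\nu_i=((1-\tau_i)\omega_i)^a+O(1/R),$$

with error terms polynomial in $\tau_i$ and $1/R$.

At $1/R=0$, adding the two equations gives

$$\tau_i^a+(1-\tau_i)^a=\ell_i/\omega_i^a\in(\tfrac12,1).$$

This has a simple root $\tau_i\in(\frac12,1)$. The first equation then gives

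$$\nu_i=\omega_i^a\tau_i(1-\tau_i)\big(\tau_i^{a-1}-(1-\tau_i)^{a-1}\big)>0.$$

This solution is regular, so it persists for large $R$, where also $x^*>0$ and $g>0$. It does not depend on $K$.

Finally, $p^TH^\dagger p$ is a positive multiple of

$$\ell^T\nabla^2E(\mathbf 1)^\dagger\ell+\sum_i\frac{\nu_i^2}{2(K+\beta_i)},$$

with $\beta_i$ evaluated at the valley point. This is nonzero for all large $K$. Thus (12) holds.

*Step 3: reaching the valley.* For large $\mu$, replace $h$ by

$$\tilde h=h+\frac{\mu}{2p^Tg}\langle p,x-x^*\rangle^2.$$

This adds $\mu pp^T/(p^Tg)$ to $Q$ and $H$. Call the results $\tilde Q$ and $\tilde H$. Condition **V2** persists because $p$ is flat. Condition **V1** persists because $1+\mu\,p^TH^\dagger p/(p^Tg)\ne0$ for $s$ near $s_0$.

By stationarity, $\nabla\tilde h(x)=\tilde Q(x-x^*)-\lambda\varphi'(x^*)$. All $O(1/\mu)$ terms below are analytic in $(s,1/\mu)$.

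From $x^0=0$, the next iterate is

$$x^1=\frac1\mu\big(\tilde Qx^*+\lambda\varphi'(x^*)-\lambda\varphi'(0)\mathbf 1\big)=p+O(1/\mu),$$

since this vector is positive. Hence $x^1-x^*=p-g+O(1/\mu)$.

For the $\ell_1$ initialization, we have

$$x^0=x^*-\lambda\tilde Q^{-1}g,\qquad x^1=G(x^0),\qquad G(x)=x+\tfrac\lambda\mu\chi(x),$$

provided that these two points are positive. The map $G$ is a local diffeomorphism, and $G^{-1}(x^*)=x^*-\frac\lambda\mu\zeta>0$ with $\zeta=g+O(1/\mu)$. Moreover,

$$x^0-G^{-1}(x^*)=\lambda\tilde Q^{-1}\big(\tilde Q\zeta/\mu-g\big),\qquad\tilde Q\zeta/\mu-g=p-g+O(1/\mu).$$

In both cases, (12) shows that $x^1-x^*$ has a regular zero $s_\mu$, with $s_\mu\to s_0$ as $\mu\to\infty$. The positivity requirements hold near $s_\mu$, and $d=x^*-x^0>0$ there.

*Step 4: the step size.* At $s_\mu$, both $\tilde Q/\mu$ and $\tilde H/\mu$ tend to a rank-one orthogonal projection. So $L/\mu\to1$, and all eigenvalues except the largest are $o(\mu)$.

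The equation $x^1=x^*$ reads

$$\mu d=\tilde Qd-\lambda\big(\varphi'(x^0)-\varphi'(x^*)\big).$$

Since $\varphi'$ is strictly convex, $\varphi'(x^0)-\varphi'(x^*)>-\varphi''(x^*)d$. Therefore

$$\mu\|d\|^2<d^T\tilde Hd<d^T\tilde Qd.$$

For large $\mu$ it follows that $\mu<L<(1+\delta)\mu$, and that $\mu$ is an eigenvalue of neither $\tilde H$ nor $\tilde Q$. These properties persist near $s_\mu$. Part 2 of Lemma 1, applied with the starting point $x^1(s)$, gives the required instance.

*Step 5: the open set.* Since $\mu I-\tilde Q$ is invertible, some $\hat x$ satisfies $\hat x-\nabla\tilde h(\hat x)/\mu=0$. The weights at $\hat x$ are positive. Soft thresholding therefore maps a whole neighborhood of $\hat x$ to zero in one step. ∎

For the logarithm, good conditioning does not help either.

**Theorem 3.** *Consider **P2** with $\epsilon<1$, and let $m\ge1$ and $\delta>0$. Fix PIRE with $\mu>\lambda/2$, PIRE-AU with any partition and $\mu_j>\lambda/2$, or IRL1. There is an instance with $n=2m+2$ and $\|Q-\lambda I\|_2<\delta$ on which these parameters are admissible and the method is $3\cdot2^m$-slow from the $\ell_1$ solution.*

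**Proof.** Use the family $x_i+\epsilon=s_i\xi_i$ near $s_0=\mathbf 1$, where $x^*=(1-\epsilon)\mathbf 1>0$. By (11), taking $\eta$ and $K$ small makes $H$ and $Q-\lambda I$ arbitrarily small at $s_0$. Hence the parameters are admissible and $B-H$ is invertible. Near $s_0$, the $\ell_1$ solution satisfies

$$x^0(s)-x^*(s)=-\lambda Q(s)^{-1}(\mathbf 1-\mathbf 1/s).$$

This map has a regular zero at $s_0$, so Lemma 1 applies. ∎

## 5 Convergence Analysis for All Instances

The exponential dependence on $n$ is the worst possible.

**Theorem 4.** *Let $N=4\cdot9^{n-1}$ for **P1** and $N=2^n+1$ for **P2**. Every instance has KL exponent $1-1/N$ at every point. From every starting point, PIRE and PIRE-AU with admissible parameters converge to some $x^*$, and*

$$\|x^k-x^*\|=O\big(k^{-\frac1{N-2}}\big),\qquad F(x^k)-F(x^*)=O\big(k^{-1-\frac2{N-2}}\big),$$

$$\min_{j\le k}\|x^{j+1}-x^j\|^2=O\big(k^{-2-\frac2{N-2}}\big).$$

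**Proof.** We use three known inequalities. Each holds near a given point $\bar X$, with suitable constants.

- (a) A real polynomial $P$ of degree at most $4$ in at most $n$ variables satisfies $\|\nabla P(X)\|\ge c|P(X)-P(\bar X)|^{1-1/(4\cdot9^{n-1})}$ (D'Acunto and Kurdyka 2005).
- (b) At an isolated zero of a polynomial map $P:\mathbb C^d\to\mathbb C^d$ of degree at most $2$, we have $\|P(X)\|\ge c\|X-\bar X\|^{2^d}$. Indeed, the exponent is at most the local multiplicity (Arnold, Gusein-Zade and Varchenko 1985, §5), which Bézout's theorem bounds by $2^d$.
- (c) A real analytic $E$ satisfies $|E(X)-E(\bar X)|\le C\|X-\bar X\|\,\|\nabla E(X)\|$ (Bochnak and Łojasiewicz 1971).

Let $\nabla_IF(x)$ be the gradient on the support $I$ of $x$. We claim that, near any $\bar x$,

$$|F(x)-F(\bar x)|^{1-1/N}\le C\|\nabla_IF(x)\|.\tag{13}$$

This gives the KL exponent, since $\|\nabla_IF(x)\|\le\operatorname{dist}(0,\partial F(x))$.

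It suffices to treat each sign pattern whose closure contains $\bar x$. On such a pattern, $F$ equals an analytic function $E$ of $X=|x_I|+\epsilon\mathbf 1$. Let $\bar X$ correspond to $\bar x$. If $I$ is empty or $\nabla E(\bar X)\ne0$, the claim is immediate.

For **P1**, $E$ is a polynomial of degree at most $4$ in the variables $\sqrt{X_i}$. Then (a) and the chain rule give (13).

For **P2**, write the loss as $\frac12\|\hat AX-\hat b\|^2$ and set

$$P_i(X)=X_i\,\partial_iE(X)=X_i\big(\hat A^T(\hat AX-\hat b)\big)_i+\lambda.$$

At a complex zero of $P$, all $X_i$ are nonzero. Multiply the $i$th equation by $|X_i|^2/X_i^2$ and sum. This gives

$$\|\hat AX\|^2\le\|\hat b\|\,\|\hat AX\|+\lambda n.$$

On the zero set, each coordinate of $\hat AX$ thus ranges over a bounded constructible subset of $\mathbb C$, and such a set is finite. The equations determine $X$ from $\hat AX$, so the zeros are isolated. Now (b) and (c) give $|E(X)-E(\bar X)|\le C\|\nabla E(X)\|^{1+2^{-n}}$, which is (13).

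The rest is a standard KL argument. By Theorems 1 and 4 of Lu et al. (2014), the iterates are bounded and

$$F(x^k)-F(x^{k+1})\ge c\|x^{k+1}-x^k\|^2.$$

Since $\varphi'$ is Lipschitz, the optimality conditions of the subproblems give $\|\nabla_IF(x^{k+1})\|\le C\|x^{k+1}-x^k\|$.

Let $r_k=F(x^k)-\lim_jF(x^j)$ and $\beta=1-2/N$. Cover the compact set of accumulation points by finitely many neighborhoods on which (13) holds. For large $k$ we obtain

$$r_{k+1}^{1+\beta}\le C(r_k-r_{k+1}).$$

If some $r_k$ is zero, the sequence is eventually constant. Otherwise $r_{k+1}^{-\beta}-r_k^{-\beta}$ is at least $\beta2^{-1-\beta}/C$ when $r_{k+1}\ge r_k/2$, and at least $(2^\beta-1)r_0^{-\beta}$ when $r_{k+1}<r_k/2$. Hence $r_k=O(k^{-1/\beta})$.

The inequality $\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|^2\le r_k/c$ gives the bound on the smallest step. By Cauchy–Schwarz, these $k$ steps have total length $O(\sqrt{kr_k})=O(k^{-1/(N-2)})$. Summing over dyadic ranges gives convergence and the distance bound. ∎

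Three remarks put these results together.

1. Adding zero columns to $A$ does not affect our examples. So for $n\ge4$, the least KL exponent $\theta_n$ valid for all instances satisfies
$$3\cdot2^{\lfloor n/2\rfloor-1}\le\frac1{1-\theta_n}\le\begin{cases}4\cdot9^{n-1}&\text{for }\mathbf{P1},\\2^n+1&\text{for }\mathbf{P2}.\end{cases}$$
Likewise, the best exponent of $1/k$ in (2) is $2+2^{-\Theta(n)}$.

2. Small steps say little about the distance to the limit. With $n=42$, Theorem 3 gives squared steps of order $o(k^{-2})$, while the distance is of order $k^{-1/3145726}$.

3. The limits in our examples are not local minimizers. For **P2**, this follows from the negative directions in (11). For **P1**, it follows from the singular Hessian and the result of Hu et al. (2017), after a translation by $\epsilon$. The data are tuned exactly, and we make no claim about generic instances.

## 6 Conclusions

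For least squares with the $\ell_{1/2}$ or the logarithm penalty and fixed smoothing, the worst-case KL exponent is $1-2^{-\Theta(n)}$. The rate (2) can be squared, but the further gain in the exponent is exponentially small in the dimension. Starting from zero or from the $\ell_1$ solution does not remove this worst case. The exact base of the exponential remains open. So does the case of $\ell_p$ with $p\ne1/2$, for which we know no analogue of the identity (8).
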